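# A Universal and Optimal Defense against Poisoning Attacks under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable defenses against poisoning under local differential privacy (LDP) have been designed one task at a time. We show that a single defense works for all tasks. For $\epsilon=O(1)$, we convert any non-interactive $\epsilon$-LDP protocol with $n$ users into a one-bit $\epsilon$-LDP protocol with $O(n)$ users, which approximately reproduces the original output distribution even under attack. If the original protocol fails with probability $e^{-L}$, the new one fails with probability at most $2e^{-L/5}$ against $\Omega(\sqrt{nL})$ corrupted users under additive contamination, and against $\Omega(\sqrt{nL/\ln(en/L)})$ under strong contamination. Both thresholds are optimal up to constant factors, including the logarithm. In particular, at constant confidence and constant overhead, the number of adaptive corruptions that every solvable task can withstand is $\Theta(\sqrt{n/\ln n})$. The matching attack applies to every protocol and leaves the distribution of the messages essentially unchanged. We also show that any universal defense must lose a factor exponential in $\epsilon$.

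## 1 Introduction

An LDP message says little about its sender, so the server has to amplify the messages that it receives. Forged messages are amplified too. As a result, a few corrupted users can destroy the accuracy of a protocol that is optimal for honest users [2, 3].

**Existing Works.** Robust protocols are known for frequency estimation, mean estimation, identity testing and heavy hitters [2, 4, 5, 6]. Recently, Zhao et al. [1] proposed *Randomized Projection with Clipping* (RPC) for sparse vectors. Each user projects its vector on a random direction and clips the result, and the server removes the clipping bias exactly. Their bound on the poisoning error is larger by a factor $\sqrt{\ln n}$ when the attacker can choose which users to corrupt.

Each of these results needs its own protocol and its own analysis. A recent survey [7] points out that existing attacks and defenses are all tied to specific tasks.

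**Our Goal.** Suppose we know only that some LDP protocol solves a task with $n$ honest users. How many corrupted users can be tolerated with $O(n)$ users? Can a robust protocol be obtained automatically? Is the logarithmic gap between the two contamination models real?

**Our Proposal.** We answer all three questions with a method called *Universal RPC* (URPC). It maps each input to a unit vector that describes how the input would behave under all $n$ randomizers of the given protocol. Users report this vector through a Gaussian version of RPC. The server adds Gaussian noise to the aggregate, generates $n$ synthetic messages from it, and runs the original aggregator on them.

Our contributions are as follows.

- We prove that URPC preserves the output distribution of any non-interactive protocol under every attack within the budget (Theorem 2). The bounds do not depend on the task, the loss or the input domain.
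- We prove that no universal defense tolerates more corruptions, up to constant factors (Proposition 1 and Theorem 4). The logarithmic gap is thus unavoidable.
- We prove that the restriction to $\epsilon=O(1)$ is necessary (Theorem 3).

**Table 1.** Corruptions tolerated with $O(n)$ users, starting from an $n$-user protocol with failure probability $e^{-L}$.

| Method | Tasks | Additive | Strong |
|---|---|---|---|
| [1, 2, 4, 5, 6] | specific | task dependent | task dependent |
| Replication (Section 3.3) | all | $O(1)$ | $O(1)$ |
| **URPC** | all | $\Omega(\sqrt{nL})$ | $\Omega\big(\sqrt{nL/\ln(en/L)}\big)$ |
| Limit for any method | all | $O(\sqrt{nL})$ | $O\big(\sqrt{nL/\ln(en/L)}\big)$ |

**Roadmap.** Sections 2 and 3 give the background and the model. Section 4 describes URPC, and Section 5 analyzes it. Section 6 treats large privacy budgets, and Section 7 gives the matching attacks. Sections 8 and 9 discuss related work and conclude. The proofs are in the appendices.

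## 2 Preliminaries

### 2.1 Definition of LDP

The input space $\mathcal X$ and all message spaces are finite. Their sizes never enter our bounds.

**Definition 1.** A randomizer $Q$ is $\epsilon$-LDP if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$. An $\epsilon$-LDP *protocol* $\Pi$ with $n$ users consists of a public random string $r$, $\epsilon$-LDP randomizers $Q_1^r,\dots,Q_n^r$, and a randomized aggregator $\mathrm{Agg}(r,y_1,\dots,y_n)$.

All protocols in this paper are non-interactive. We write $QP$ for the law of a message whose input has law $P$, and $\Pi(P)$ for the law of the output when the inputs are i.i.d. from $P$.

We fix $\epsilon_0$ and assume $0<\epsilon\le\epsilon_0$. Unless stated otherwise, constants depend only on $\epsilon_0$. Let
$$c_\epsilon=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad \omega=\frac14e^{-2\epsilon_0},\qquad \mathrm{Clip}(u)=\max\{-1,\min\{u,1\}\}.$$
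For $u\in[-1,1]$, sending a sign with mean $u/c_\epsilon$ is $\epsilon$-LDP [11]. Note that $\epsilon c_\epsilon\le2+\epsilon$.

### 2.2 Gaussian Tools

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $\|\cdot\|$ be the Euclidean norm, which for matrices and tensors means the Frobenius norm. For $\boldsymbol\xi\sim\mathcal N(0,I)$ we use three standard facts.

- **(G1)** If $F$ is $a$-Lipschitz, then $\mathrm P(F(\boldsymbol\xi)-\mathbb EF(\boldsymbol\xi)>t)\le e^{-t^2/(2a^2)}$ for $t\ge0$ [17].
- **(G2)** For smooth $F$, $\mathrm{Var}\,F(\boldsymbol\xi)\le\mathbb E\|\nabla F(\boldsymbol\xi)\|^2$ [17].
- **(G3)** If $f$ takes values in $[0,1]$ and is not almost everywhere $0$ or almost everywhere $1$, then $\mathbf z\mapsto\Phi^{-1}(\mathbb Ef(\mathbf z+\boldsymbol\xi))$ is 1-Lipschitz [13, 14].

## 3 Problem Formulation and Existing Defenses

### 3.1 Problem Formulation

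A *task* is a collection of instances $(P,G)$, in which $P$ is a distribution on $\mathcal X$ and $G$ is a set of acceptable outputs. A protocol solves the task with failure probability $\delta$ if, for every instance and i.i.d. inputs from $P$, its output is outside $G$ with probability at most $\delta$.

This covers estimation under any loss, testing, selection and learning. The same $P$ may appear with several sets $G$. This expresses guarantees that hold for each fixed query, such as those of frequency oracles.

### 3.2 Threat Model

We use the two models of [1].

**Attacker's goals.** The attacker wants the output to fall in a set $E$ of its choice. This includes targeted and untargeted attacks.

**Attacker's capabilities.** The attacker replaces the messages $Y_i$ of a set $\mathcal C$ of at most $q$ users. The server receives $Z_i$, with $Z_i=Y_i$ for $i\notin\mathcal C$.

- Under *additive contamination*, $\mathcal C$ is chosen, possibly at random, before the inputs and the protocol's randomness are drawn.
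- Under *strong contamination*, $\mathcal C$ is chosen after all messages are generated.

**Attacker's knowledge.** The attacker has unlimited computing power. When forging messages, it knows the protocol, the instance, all inputs, the whole public string and all honest messages. It cannot predict coins that the server tosses after the messages have arrived.

### 3.3 Existing Solutions

An accurate protocol need not be robust. For example, a standard way to estimate $d$ means assigns $n/d$ users to each coordinate. Then $n/d$ corruptions control a coordinate, and this number can be a constant.

A generic remedy is replication. With $N$ users, the server runs $N/n$ copies of the protocol and picks one at random after the messages arrive. The chosen copy is untouched with probability at least $1-qn/N$. For $N=O(n)$, this guarantee covers only $q=O(1)$.

## 4 Our Proposal

### 4.1 The General Framework

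We first reduce a message to a few coin tosses whose biases are means of public functions. We use rejection sampling, as in [9, 10].

Fix $x_0\in\mathcal X$. For an $\epsilon$-LDP randomizer $Q$, let $\nu=Q(\cdot|x_0)$. For $y$ in the support of $\nu$, define
$$p_y(x)=\frac1{1-\omega}\left(\frac{Q(y|x)}{2e^\epsilon\nu(y)}-\omega\right),\qquad p_*=\frac1{1-\omega}\left(\frac1{2e^\epsilon}-\omega\right).$$
A *list* for $Q$ consists of a length $\ell\ge0$ with $\mathrm P(\ell=l)=\omega(1-\omega)^l$, and independent candidates $y_1,\dots,y_{\ell+1}\sim\nu$. Bits $B_1,\dots,B_\ell$ *select* the first candidate $y_k$ with $B_k=1$. If all bits are $0$, they select $y_{\ell+1}$.

**Lemma 1.** *We have $\omega\le p_y(x)\le1/2$ and $|p_y(x)-p_*|\le\epsilon$. If, given the list, the bits are independent with means $\mathbb E_P[p_{y_k}]$, then the selected candidate has law $QP$.*

The proof is in Appendix A. Given $\Pi$, we draw $r$ and then one list for each of its $n$ randomizers. Let $M$ be the total length of the lists, and rename the corresponding functions $p_1,\dots,p_M$. To simulate $\Pi$, it suffices to toss independent coins with biases $\mathbb E_P[p_k]$. We will estimate all these biases together, so that no small group of users controls any of them.

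### 4.2 The Strawman Method

A projection method gives, approximately, estimates $\mathbb E_P[p_k]+b\xi_k$ with standard Gaussian $\xi_k$. The simplest idea is to truncate each estimate to $[0,1]$ and use it as a bias.

Truncation changes each of about $n$ biases by up to $e^{-\Theta(1/b^2)}$. Making the total change small needs $b^2\approx1/\ln n$, which costs a factor $\ln n$ in users. No other bounded function removes the error exactly. Its Gaussian convolution is analytic and bounded, so it cannot equal the identity on an interval.

### 4.3 Random Scaling with Bias Correction

Exact correction becomes possible when the noise level is random.

**Lemma 2.** *There are $b>0$ and $h:\mathbb R\to[0,1]$, depending only on $\omega$, with the following property. If $V\sim\mathrm{Gamma}(3,1)$ and $\xi\sim\mathcal N(0,1)$ are independent, then*
$$\mathbb E\,h\big(p+b\sqrt{2V}\xi\big)=p\qquad\text{for all }p\in[\omega,1/2].$$

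The proof, in Appendix A, uses the classical deconvolution formula for Laplace noise [15].

**Setup.** Draw $r$, the lists, and independent $V_1,\dots,V_M\sim\mathrm{Gamma}(3,1)$. Repeat the whole draw until
$$\sum_{k=1}^M\left(1+\frac1{V_k}\right)\le C_1n.\tag{1}$$
Since $\mathbb EV^{-2}<\infty$, the left side is a sum of $n$ i.i.d. variables with finite variance, one for each list. By Chebyshev's inequality, we can fix $C_1$ so that one draw satisfies (1) with probability at least $1-1/(2n)$. We call the accepted draw the *setup*.

**Encoding.** Let $\lambda=(\epsilon/b)\sqrt{C_1n/2}$ and
$$\psi_k(x)=\frac{p_k(x)-p_*}{\lambda b\sqrt{2V_k}},\qquad k=1,\dots,M.$$
By Lemma 1 and (1), $\sum_k\psi_k(x)^2\le1$. Append one nonnegative coordinate so that $\boldsymbol\psi(x)\in\mathbb R^{M+1}$ is a unit vector.

**Perturbation.** Each of $N$ users receives an independent public vector $\mathbf S_i\sim\mathcal N(0,I_{M+1})$. It sends $Y_i\in\{-1,1\}$ with mean $\mathrm{Clip}(\langle\mathbf S_i,\boldsymbol\psi(x_i)\rangle)/c_\epsilon$. Gaussian integration by parts gives an exact correction factor for the clipping, as in [1]:
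$$\mathbb E[Y_i\mathbf S_i\mid x_i,\text{setup}]=\frac{\boldsymbol\psi(x_i)}{\alpha c_\epsilon},\qquad\alpha=\frac1{2\Phi(1)-1}.\tag{2}$$

**Aggregation.** Let $\rho=\alpha c_\epsilon\lambda/\sqrt N$. Since $\epsilon c_\epsilon$ is bounded, $\rho^2\le Cn/N$. Fix an integer constant $K_0$ such that $N\ge K_0n$ implies $\rho\le1/8$. The server reads any invalid message as $1$, draws $\boldsymbol\xi\sim\mathcal N(0,I)$, and computes
$$\mathbf T=\frac\rho{\sqrt N}\sum_{i=1}^NZ_i\mathbf S_i+\sqrt{1-\rho^2}\,\boldsymbol\xi.\tag{3}$$

### 4.4 The Complete Algorithm

> **Algorithm 1: URPC**
>
> **Input:** an $\epsilon$-LDP protocol $\Pi$ for $n$ users; $N\ge K_0n$ users.
>
> 1. *Server:* Publish the setup and $\mathbf S_1,\dots,\mathbf S_N$.
> 2. *User $i$:* Send a sign $Y_i$ with mean $\mathrm{Clip}(\langle\mathbf S_i,\boldsymbol\psi(x_i)\rangle)/c_\epsilon$.
> 3. *Server:* Receive $Z_1,\dots,Z_N$ and compute $\mathbf T$ by (3).
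> 4. Draw independent bits $B_k$ with means $h(p_*+b\sqrt{2V_k}\,T_k)$, for $k\le M$.
> 5. Let the bits select one message from each list. Return $\mathrm{Agg}$ applied to $r$ and these $n$ messages.

The protocol is $\epsilon$-LDP for every value of the public string, and each user sends one bit. It needs no knowledge of the task, of $q$, or of the contamination model.

It accesses the randomizers only by sampling at $x_0$ and evaluating likelihood ratios. Each user reads $O(n)$ public numbers and candidates, and evaluates $O(n)$ ratios. The server performs $O(nN)$ arithmetic operations and calls $\mathrm{Agg}$ once.

## 5 Theoretical Analysis

In this section, the inputs $x_i\sim P_i$ are independent, $\bar P=\frac1N\sum_iP_i$, and $N\ge K_0n$. This includes i.i.d. data. It also includes a fixed dataset, for which $\bar P$ is the empirical distribution.

### 5.1 Performance in Trusted Environments

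Without an attack, $\mathbf T$ should be nearly Gaussian. However, its dimension can be proportional to $N$, and we need to control arbitrary events, including rare ones. The next lemma does both.

**Lemma 3.** *Let $\mathbf W_1,\dots,\mathbf W_N$ be independent vectors in any dimension, each with density at most $2$ with respect to $\mathcal N(0,I)$. Let $\boldsymbol\xi\sim\mathcal N(0,I)$ be independent of them, and let $\rho\le1/8$. Then*
$$\chi^2\left(\frac\rho{\sqrt N}\sum_i(\mathbf W_i-\mathbb E\mathbf W_i)+\sqrt{1-\rho^2}\,\boldsymbol\xi\ \middle\|\ \mathcal N(0,I)\right)\le25\rho^4.$$

**Theorem 1.** *Without an attack, the output of Algorithm 1 is within total variation distance $C(n/N+1/n)$ of $\Pi(\bar P)$.*

The proofs are in Appendix B.

### 5.2 Performance in Untrusted Environments

For $1\le q\le N$, define
$$\Gamma=\frac qN\sqrt{n\Lambda},\qquad\Lambda=\begin{cases}1&\text{under additive contamination},\\ \ln(eN/q)&\text{under strong contamination}.\end{cases}$$

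**Theorem 2.** *Let $\Pi$ be any $\epsilon$-LDP protocol with $n$ users. Let $E$ be any set of outputs, and let $\delta$ be its probability under $\Pi(\bar P)$. Under every attack on at most $q$ users, Algorithm 1 satisfies*
$$|\mathrm P(\text{output}\in E)-\delta|\le C\left(\Gamma+\frac nN+\frac1n\right),\tag{4}$$
$$\mathrm P(\text{output}\in E)\le2e^{C\Gamma^2}\delta^{1/4}.\tag{5}$$

The proof is in Appendix C. When $N\asymp n$, the attacker can move $\mathbf T$ by a distance of order $\sqrt q$, while the added noise has unit scale. The usual smoothing argument [13] would therefore cover only $q=O(1)$.

Our proof uses the fact that an attack can only flip signs. The effect of a fixed set of flips on the smoothed probability of $E$ is an *odd* function of nearly Gaussian vectors. It therefore concentrates at zero, whatever $E$ is.

**Corollary 1.** *Suppose $\Pi$ solves a task with $n$ honest users and failure probability $e^{-L}$, where $1\le L\le n$. With $N=K_0n$, Algorithm 1 solves the task with failure probability $2e^{-L/5}$ whenever*
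$$q\le c\sqrt{nL}\quad\text{(additive)},\qquad q\le c\sqrt{\frac{nL}{\ln(en/L)}}\quad\text{(strong)}.$$

Theorem 2 also turns every high-probability error bound for honest users into a bound under poisoning.

**Corollary 2.** *Suppose that, for all $n$ and $\delta$, some $\epsilon$-LDP protocol with $n$ honest users has loss at most $a(n,\delta)$ with probability $1-\delta$. Then some $\epsilon$-LDP protocol with $N\ge K_0$ users, of which $q$ are corrupted, has with probability $1-\beta$ loss at most*
$$a\Big(\lfloor N/K_0\rfloor,\ (\beta/2)^4e^{-Cq^2\Lambda/N}\Big).$$

**Remark 1.** Consider $m$-sparse vectors in $\{-1,0,1\}^d$. Applying (2) to $\mathbf x/\sqrt m$ gives an unbiased sub-Gaussian estimator, with $\ell_1$ error $O\big(\sqrt{dm(d+\ln(1/\delta))/(n\epsilon^2)}\big)$. Corollary 2 then gives the poisoning term $q\sqrt{dm\Lambda}/(N\epsilon)$. This recovers both rates of [1].

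**Remark 2.** For heavy hitters on $d$ items and $\epsilon\le1$, the efficient protocol of [12] has frequency error $O(\sqrt{\ln(d/\delta)/(n\epsilon^2)})$. Corollary 2 gives the poisoning term $q\sqrt\Lambda/(N\epsilon)$, which does not depend on $d$. The dedicated heavy hitter protocol of [2] has the term $q\ln d/(N\epsilon)$.

## 6 Extension to Large Privacy Budgets

Our results hold for every $\epsilon_0$, but their constants deteriorate as $\epsilon_0$ grows. This cannot be avoided.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For infinitely many $n$, there are $\epsilon\le4\ln n$ and a testing task such that:*

1. *an $\epsilon$-LDP protocol solves it with $n$ honest users and failure probability $1/n$;*
2. *for every $N$, every $\epsilon$-LDP protocol with $N$ users fails on some instance with probability at least $0.45$ under strong contamination, if $q\ge C(N/n)\ln n$.*

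The proof is in Appendix D. Hence, for any method, constants $K_0$ and $c$ as in Corollary 1 must satisfy $K_0/c\ge e^{\Omega(\epsilon_0)}$.

## 7 Attack Strategies

We now show that both thresholds in Corollary 1 are optimal. Fix $\epsilon>0$ and an overhead $K\ge1$. In this section, the constants $c,C,n_0$ depend only on $\epsilon$ and $K$. We assume $n\ge n_0$ and $1\le L\le cn$.

### 7.1 Attack under Additive Contamination Model

A one-dimensional attack suffices here. It is essentially that of [2], and Appendix E gives a short proof.

**Proposition 1.** *There is a task that an $\epsilon$-LDP protocol solves with $n$ honest users and failure probability $e^{-L}$, and for which the following holds. If $q\ge C\sqrt{nL}$, every $\epsilon$-LDP protocol with at most $Kn$ users fails on some instance with probability at least $0.45$ under additive contamination.*

### 7.2 Attack under Strong Contamination Model

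**Theorem 4.** *There is a task that an $\epsilon$-LDP protocol solves with $n$ honest users and failure probability $e^{-L}$, and for which the following holds. If*
$$q\ge C\sqrt{\frac{nL}{\ln(en/L)}},$$
*every $\epsilon$-LDP protocol with at most $Kn$ users fails on some instance with probability at least $0.9$ under strong contamination.*

The task is the multi-item mean estimation problem of [1] with $m=d\asymp n$ and a per-query guarantee. An instance consists of a distribution on $\{-1,1\}^d$ with mean $\mu$, and a query $\mathbf u\in\mathbb R^d$ that is not given to the protocol. For a small constant $\eta$, an estimate is acceptable if
$$\|\hat\mu-\mu\|\le\eta\sqrt d\qquad\text{and}\qquad|\langle\hat\mu-\mu,\mathbf u\rangle|\le\eta\sqrt L\,\|\mathbf u\|.\tag{6}$$

The proof, in Appendix F, has two parts. First, the error of every accurate estimator is correlated with an explicit linear function of the noise in the messages. Second, the attacker resamples those messages whose contribution to this function is unusually well aligned with $\mathbf u$. Choosing from a Gaussian tail gains the logarithmic factor.

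For a random query, the resampled messages have exactly the honest distribution. The attacker departs from this rule only on the rare event that it would exceed its budget.

**Remark 3.** Theorem 4 concerns the worst task. It does not say that the logarithm is needed for every task, or for the $\ell_1$ loss of [1].

## 8 Related Works

### 8.1 Attacks and Defenses under LDP

Poisoning of general LDP protocols was first studied in [2, 3]. Acharya et al. [4] proved lower bounds for learning and testing discrete distributions under strong contamination. Chhor and Sentenac [5] treated corrupted batches, and [6] treated larger privacy budgets. Our perturbation step is a Gaussian variant of the projection randomizers in [1, 2, 11].

Cryptography can force users to randomize correctly [23]. Our defense needs no computational assumption. The closest generic defense that we know is that of Wang et al. [8]. It works in the shuffle model, applies to union-preserving queries, and is designed for polylogarithmically many corrupted users.

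### 8.2 General Reductions and Techniques

The transformations in [9, 10, 12] relate LDP to statistical queries, one-bit messages and pure privacy. They assume honest users. In the central model, private algorithms with small failure probability are robust to changed inputs [19]. That argument does not cover forged LDP messages. In the other direction, robust deterministic estimators have high confidence on clean data [20]. The power of adaptive contamination without privacy is studied in [21, 22].

Our use of added noise follows randomized smoothing [13, 14]. Lemma 3 uses the product rule for Hermite expansions, which also underlies the local limit theorem in [16]. The first part of the proof of Theorem 4 is a second-moment version of the score argument [18]. It is applied on a subspace where the messages carry little information, a device also used in [5].

## 9 Conclusion

For $\epsilon=O(1)$, every non-interactive LDP protocol can be made robust by one method, at the cost of a constant factor in users. We determined how many corruptions such a method can tolerate in both contamination models. The $\sqrt{\ln n}$ gap between the models, which appears in the analysis of RPC, is unavoidable for a universal defense.

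This work is theoretical, and we have not optimized the constants. Reducing the $O(n)$ work per user and treating interactive protocols are left open.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By LDP, $Q(y|x)/\nu(y)\in[e^{-\epsilon},e^\epsilon]$. Hence $Q(y|x)/(2e^\epsilon\nu(y))\in[2\omega,1/2]$, which gives $p_y(x)\in[\omega,1/2]$. Also
$$|p_y(x)-p_*|\le\frac{e^\epsilon-1}{2e^\epsilon(1-\omega)}\le\epsilon.$$

Consider an infinite i.i.d. sequence of candidates from $\nu$. Mark each independently with probability $\omega$, and let $\ell+1$ be the first marked index. Accept a candidate if it is marked or its bit is $1$. The selected candidate is then the first accepted one. A candidate $y$ is accepted with probability
$$\omega+(1-\omega)\mathbb E_P[p_y]=\frac{QP(y)}{2e^\epsilon\nu(y)}.$$
So the first accepted candidate has law $QP$. ∎

**Proof of Lemma 2.** Let $W$ have density $e^{-|w|}/2$. If $f$ and its first two derivatives are bounded and continuous, two integrations by parts give
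$$\mathbb E[(f-b^2f'')(p+bW)]=f(p).\tag{7}$$
The characteristic function of $\sqrt{2V}\xi$ is $\mathbb Ee^{-t^2V}=(1+t^2)^{-3}$. Thus $\sqrt{2V}\xi$ is distributed as a sum of three independent copies of $W$.

Choose a smooth $g:\mathbb R\to[\omega/2,3/4]$ with compactly supported derivative, such that $g(p)=p$ on $[\omega,1/2]$. Let $h=(1-b^2\partial^2)^3g$. For small enough $b$, we have $\sup|h-g|\le\omega/2$, so $h$ takes values in $[0,1]$. Applying (7) three times gives $\mathbb Eh(p+b\sqrt{2V}\xi)=g(p)$. ∎

## B Performance in Trusted Environments

### B.1 Proof of Lemma 3

Suppose $\mathbf X$ has a square-integrable density with respect to $\mathcal N(0,I)$. Write
$$\mathcal S_{\mathbf X}(\mathbf t)=\mathbb Ee^{\langle\mathbf t,\mathbf X\rangle-\|\mathbf t\|^2/2}=\sum_{k\ge0}\langle A_k(\mathbf X),\mathbf t^{\otimes k}\rangle,$$
with symmetric tensors $A_k(\mathbf X)$. The integrand is the generating function of the Hermite polynomials. Parseval's identity therefore gives
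$$\chi^2(\mathbf X\,\|\,\mathcal N(0,I))=\sum_{k\ge1}k!\,\|A_k(\mathbf X)\|^2.\tag{8}$$

**One summand.** Let $\mathbf m_i=\mathbb E\mathbf W_i$ and $\mathbf X_i=\mathbf W_i-\mathbf m_i$. The density of $\mathbf W_i$ differs from $1$ by at most $1$, so $\|\mathbf m_i\|\le1$. The density of $\mathbf X_i$ at $\mathbf w$ is at most $2e^{-\langle\mathbf w,\mathbf m_i\rangle-\|\mathbf m_i\|^2/2}$. Hence its $\chi^2$ divergence is at most $4e-1<10$.

We have $A_0(\mathbf X_i)=1$ and $A_1(\mathbf X_i)=0$. For $z\ge0$, (8) and the Cauchy–Schwarz inequality give
$$\sum_k\|A_k(\mathbf X_i)\|z^k\le1+\sqrt{10\,(e^{z^2}-1-z^2)}\le1+\sqrt5\,(e^{z^2}-1)\le e^{3z^2}.\tag{9}$$
The second step uses $e^t-1-t\le(e^t-1)^2/2$ for $t\ge0$.

**The sum.** Let $\mathbf X$ be the vector in the lemma. Its law is at most $2^N$ times a shifted standard Gaussian law, so (8) applies. By independence,
$$\mathcal S_{\mathbf X}(\mathbf t)=\prod_i\mathcal S_{\mathbf X_i}(\rho\mathbf t/\sqrt N).$$
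The norm is multiplicative under tensor products, and symmetrization does not increase it. Hence (9) gives
$$\sum_k\|A_k(\mathbf X)\|z^k\le\prod_i\sum_k\|A_k(\mathbf X_i)\|\left(\frac{\rho z}{\sqrt N}\right)^k\le e^{3\rho^2z^2}.$$
Using $k!=\int_0^\infty t^ke^{-t}dt$ in (8),
$$\begin{aligned}\chi^2(\mathbf X\,\|\,\mathcal N(0,I))&\le\int_0^\infty\Big(\sum_{k\ge1}\|A_k(\mathbf X)\|t^{k/2}\Big)^2e^{-t}dt\\&\le\int_0^\infty(e^{3\rho^2t}-1)^2e^{-t}dt=\frac{18\rho^4}{(1-6\rho^2)(1-3\rho^2)}\le25\rho^4.\qquad∎\end{aligned}$$

### B.2 Proof of Theorem 1

Fix a set $E$ with probability $\delta$ under $\Pi(\bar P)$. For a setup $s$, let $f_s(\mathbf t)$ be the probability that steps 4 and 5 return an output in $E$ when $\mathbf T=\mathbf t$. Define
$$\delta_s=\mathbb E_{\boldsymbol\xi}f_s\big(\lambda\mathbb E_{\bar P}\boldsymbol\psi+\boldsymbol\xi\big).$$

**Exactly Gaussian $\mathbf T$.** If $\mathbf T=\lambda\mathbb E_{\bar P}\boldsymbol\psi+\boldsymbol\xi$, then $B_k$ is drawn with mean $h(\mathbb E_{\bar P}[p_k]+b\sqrt{2V_k}\xi_k)$. This rule makes sense even when (1) fails.

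Suppose first that we do not condition on (1). By Lemma 2, given $r$ and the lists, the bits are independent with means $\mathbb E_{\bar P}[p_k]$. By Lemma 1, the output has law exactly $\Pi(\bar P)$. Conditioning on (1) therefore gives $(1-\frac1{2n})\mathbb E_s\delta_s\le\delta$, so
$$\mathbb E_s\delta_s\le\min\left\{2\delta,\ \delta+\frac1{2n}\right\}.\tag{10}$$

**The actual $\mathbf T$.** Fix $s$ and let $\mathbf W_i=Y_i\mathbf S_i$. These vectors are independent. Summing over the two values of $Y_i$, the density of $\mathbf W_i$ with respect to $\mathcal N(0,I)$ is
$$1+\frac1{c_\epsilon}\mathbb E_{x\sim P_i}\mathrm{Clip}(\langle\mathbf w,\boldsymbol\psi(x)\rangle)\le2.\tag{11}$$
Let $\mathbf T_c$ be the value of (3) without an attack. By (2), its mean is $\lambda\mathbb E_{\bar P}\boldsymbol\psi$. Lemma 3, the Cauchy–Schwarz inequality and $0\le f_s\le1$ give
$$\mathbb E[f_s(\mathbf T_c)\mid s]\le\min\left\{\sqrt{2\delta_s},\ \delta_s+5\rho^2\right\}.\tag{12}$$
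By (10) and (12), the probability of $E$ is at most $\delta+5\rho^2+1/(2n)$. This holds for all $E$, and $\rho^2\le Cn/N$. ∎

## C Proofs of Theorem 2 and Its Corollaries

We keep the notation of Appendix B.2 and condition on $s$. Under additive contamination, we also condition on $\mathcal C$, which is independent of the setup and of the $\mathbf W_i$.

For $J\subseteq[N]$, let
$$\mathbf U_J=\frac1{\sqrt N}\Big(\sum_{i\notin J}\mathbf W_i-\sum_{i\in J}\mathbf W_i\Big),\qquad\bar f(\mathbf z)=\mathbb E_{\boldsymbol\xi}f_s\big(\rho\mathbf z+\sqrt{1-\rho^2}\,\boldsymbol\xi\big).$$
An attack amounts to choosing the set $J=\{i:Z_i=-Y_i\}$. The server's coins are tossed afterwards, so the output is then in $E$ with probability $\bar f(\mathbf U_J)$.

If $\bar f$ is identically $0$ or $1$, the attack has no effect, and (15) below follows from (12). Otherwise let $F=\Phi^{-1}\circ\bar f$. By (G3), $F$ is Lipschitz with constant $\rho/\sqrt{1-\rho^2}\le2\rho$.

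**One set of flips.** Fix $J$ with $1\le|J|\le q$, and condition on $(\mathbf W_i)_{i\notin J}$. Regard
$$D_J=F(\mathbf U_J)-F(\mathbf U_\emptyset)$$
as a function of $(\mathbf W_i)_{i\in J}$. It is $4\rho\sqrt{q/N}$-Lipschitz. It is also odd, because negating these vectors exchanges $\mathbf U_J$ and $\mathbf U_\emptyset$. So its mean under the standard Gaussian law is zero.

By (11), the true law of $(\mathbf W_i)_{i\in J}$ is at most $2^q$ times the Gaussian law. Thus (G1) gives
$$\mathrm P(D_J>t)\le2^qe^{-t^2/v},\qquad v=\frac{32\rho^2q}N\le\frac12.\tag{13}$$

**All sets of flips.** Let $\Delta\ge0$ be the maximum of $D_J$ over all sets available to the attacker, including $J=\emptyset$. There are at most $2^q$ such sets under additive contamination, and at most $(eN/q)^q$ under strong contamination. In both cases, (13) and a union bound give
$$\mathrm P(\Delta>t)\le\exp(2q\Lambda-t^2/v).$$
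Hence $\Delta^2$ is stochastically dominated by $v(2q\Lambda+X)$, where $X$ is exponential with mean $1$. Since $vq\Lambda\le C\Gamma^2$ and $v\le1/2$,
$$\mathbb E\Delta\le C\Gamma,\qquad\mathbb Ee^{\Delta^2}\le2e^{C\Gamma^2}.\tag{14}$$

**Conclusion.** Every available $J$ satisfies $\bar f(\mathbf U_J)\le\Phi(F(\mathbf U_\emptyset)+\Delta)$. For $t\ge0$, we have $\Phi(z+t)\le\Phi(z)+t$. By the Cauchy–Schwarz inequality, we also have
$$\Phi(z+t)=\mathbb E\big[\mathbf 1(\xi\le z)e^{-t\xi-t^2/2}\big]\le e^{t^2/2}\sqrt{\Phi(z)}.$$
Therefore
$$\mathbb E\max_J\bar f(\mathbf U_J)\le\min\left\{\mathbb E\bar f(\mathbf U_\emptyset)+\mathbb E\Delta,\ \sqrt{\mathbb Ee^{\Delta^2}\,\mathbb E\bar f(\mathbf U_\emptyset)}\right\}.$$
Here $\mathbb E\bar f(\mathbf U_\emptyset)=\mathbb E[f_s(\mathbf T_c)\mid s]$. By (12) and (14),
$$\mathrm P(\text{output}\in E\mid s)\le\min\left\{\delta_s+5\rho^2+C\Gamma,\ \sqrt2\,e^{C\Gamma^2}(2\delta_s)^{1/4}\right\}.\tag{15}$$
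Average over $s$, using (10) and Jensen's inequality. The second bound gives (5). The first bound, applied to $E$ and to its complement, gives (4). ∎

**Proof of Corollary 1.** Take $E$ to be the complement of $G$. By (5), it suffices to have $C\Gamma^2\le L/20$.

Under additive contamination, $\Gamma^2\le c^2L$. Under strong contamination, $q^2\ln(eN/q)$ is increasing in $q\le N$. At the stated threshold,
$$\ln(eN/q)\le\ln(eK_0/c)+\ln(en/L).$$
Hence $\Gamma^2\le c^2(1+\ln(eK_0/c))L$. In both cases a small constant $c$ suffices. ∎

**Proof of Corollary 2.** Apply (5) with $n=\lfloor N/K_0\rfloor$, and note that $\Gamma^2\le q^2\Lambda/N$. ∎

## D Proof of Theorem 3

Let $m$ be a large multiple of $4$. Set $k=2^{m/4}$, $n=64mk$ and $\epsilon=\ln(2^m+1)$. Then $\epsilon\le\min\{m,4\ln n\}$.

An input consists of $k$ blocks $x^1,\dots,x^k\in\mathbb F_2^m$. Let $P_0$ be uniform. For $j\in[k]$ and nonzero $a\in\mathbb F_2^m$, let $P_{j,a}$ have density $1+(-1)^{\langle a,x^j\rangle}$ with respect to $P_0$. The task is to distinguish $P_0$ from all the $P_{j,a}$.

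**Honest users.** Assign $64m$ users to each block. Each sends that block with probability $1/2$, and a uniform element otherwise. This is $\epsilon$-LDP.

Reject $P_0$ if, for some $(j,a)$, the average of $(-1)^{\langle a,Y_i\rangle}$ over the users of block $j$ exceeds $1/4$. This average has mean $0$ under $P_0$ and $1/2$ under $P_{j,a}$. By Hoeffding's inequality, the failure probability is at most $k2^me^{-2m}\le e^{-m}\le1/n$.

**Any randomizer.** Let $Q$ be $\epsilon$-LDP and fix a message $y$ of positive probability. The function $Q(y|x)/QP_0(y)$ is a probability density with respect to $P_0$, bounded by $e^\epsilon$. Let $F_j$ be its marginal density on block $j$. Since $P_0$ is a product measure, superadditivity of relative entropy gives
$$\sum_j\mathbb E_{P_0}[F_j\ln F_j]\le\epsilon\le m.$$

Split $F_j$ according to whether it exceeds $2^{m/2}$. The function $t\ln t-t+1$ is nonnegative, and is at least $tm/5$ for $t>2^{m/2}$. So the large part has mass at most $(5/m)\mathbb E_{P_0}[F_j\ln F_j]$. The small part has squared $L^2$ norm at most $2^{m/2}$.

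Let $\hat F_j(a)=\mathbb E_{P_0}[F_j(x^j)(-1)^{\langle a,x^j\rangle}]$. Applying Parseval's identity to the small part, the average of $|\hat F_j(a)|$ over $(j,a)$ is at most
$$\frac5k+\sqrt{\frac{2^{m/2}}{2^m-1}}\le\frac8k.$$
Since $QP_{j,a}(y)=QP_0(y)(1+\hat F_j(a))$, the total variation distance between $QP_{j,a}$ and $QP_0$ is at most $4/k$ on average over $(j,a)$.

**The attack.** For any protocol, there is thus a pair $(j,a)$ for which these distances, summed over users and averaged over $r$, total at most $4N/k$. Under $P_{j,a}$, the attacker uses maximal couplings to turn the messages into messages from $P_0$. It does nothing if this needs more than $q$ changes.

For $q\ge40N/k$, this happens with probability at most $0.1$. The failure probabilities on $P_{j,a}$ under attack and on $P_0$ without attack then sum to at least $0.9$. Finally, $40N/k=O((N/n)\ln n)$. ∎

## E Proof of Proposition 1

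Let $\gamma=2\sqrt{2L/n}$. Let $P_\pm$ be the distributions on $\{-1,1\}$ with means $\pm c_\epsilon\gamma/2$. They exist, and $\gamma\le1$, when $c$ is small. The task is to distinguish them.

If every user sends a sign with mean $x/c_\epsilon$, a majority vote fails with probability at most $e^{-n\gamma^2/8}=e^{-L}$.

For any $\epsilon$-LDP randomizer,
$$|Q(y|1)-Q(y|-1)|\le\frac{Q(y|1)+Q(y|-1)}{c_\epsilon}.$$
Hence $QP_+(y)\ge\frac{1-\gamma/2}{1+\gamma/2}QP_-(y)\ge(1-\gamma)QP_-(y)$.

Under $P_-$, put each user in $\mathcal C$ independently with probability $\gamma$. A corrupted user sends a sample from $(QP_+-(1-\gamma)QP_-)/\gamma$, where $Q$ is its randomizer. The messages then have their honest law under $P_+$. If $|\mathcal C|>q$, corrupt nobody instead.

For $q\ge10\gamma Kn$, this happens with probability at most $0.1$. So the two failure probabilities sum to at least $0.9$. ∎

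## F Proof of Theorem 4

Take $\epsilon_0=\epsilon$. Let $\sigma\in(0,1/5]$ be a constant, to be chosen in F.3. Set
$$\eta=\sigma/20,\qquad t=\lceil100c_\epsilon^2/\eta^2\rceil,\qquad d=\lfloor n/t\rfloor.$$
We use task (6). For small $c$, we have $L\le d$. All $o(1)$ terms below are as $n\to\infty$, uniformly over protocols.

### F.1 A protocol for honest users

Assign $t$ users to each coordinate $j$. Each sends a sign with mean $x(j)/c_\epsilon$, and the server multiplies their average by $c_\epsilon$. The coordinate errors are independent, centered and sub-Gaussian with variance proxy $c_\epsilon^2/t\le\eta^2/100$.

The second condition in (6) thus fails with probability at most $2e^{-50L}$. Each coordinate error $X$ satisfies $\mathbb Ee^{25X^2/\eta^2}\le\sqrt2$. So the first condition fails with probability at most $2^{d/2}e^{-25d}$. The sum is at most $e^{-L}$.

### F.2 Representing an arbitrary protocol

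Fix any $\epsilon$-LDP protocol with at most $Kn$ users. Draw $\theta\sim\mathcal N(0,I_d)$. Let $P_\theta$ be the law of the coordinatewise sign of $\sigma\theta+\mathbf g$, where $\mathbf g\sim\mathcal N(0,I_d)$.

By Lemma 1, we can generate the honest messages as follows. Draw $r$ and one list per user, independently of $\theta$. Then draw independent bits $B_1,\dots,B_M$ with means
$$f_k(\theta)=\mathbb E_{P_\theta}[p_k]\in[\omega,1/2],$$
and let them select the messages. Changing one bit changes at most one message.

By Chebyshev's inequality, $M\le2Kn/\omega$ with probability $1-o(1)$. Since $n\le2td$, on this event
$$M\le Ad/\sigma^2,$$
where $A$ depends on $\epsilon$ and $K$ *but not on $\sigma$*. We condition on any $r$ and lists satisfying this bound. In the remaining case, the query is an independent standard Gaussian vector and the attacker does nothing.

Differentiating the Gaussian density gives
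$$\nabla f_k=\sigma\mathbb E[\mathbf g\,p_k],\qquad\nabla^2f_k=\sigma^2\mathbb E[(\mathbf g\mathbf g^\top-I)p_k],$$
where $p_k$ is evaluated at the sign of $\sigma\theta+\mathbf g$. Since $0\le p_k\le1/2$, the Cauchy–Schwarz inequality gives $\|\nabla f_k\|\le\sigma$ and $\|\nabla^2f_k\|\le\sigma^2$. For the second bound, note that $\mathrm{Var}(\mathbf g^\top U\mathbf g)=2$ for symmetric $U$ with $\|U\|=1$.

Let $\mathbf v_k=\mathbb E_\theta\nabla f_k(\theta)$. By these bounds and (G2),
$$\sum_k\|\mathbf v_k\|^2\le Ad,\qquad\sum_k\mathbb E\|\nabla f_k-\mathbf v_k\|^2\le A\sigma^2d.\tag{16}$$
Let $H$ be the orthogonal projection onto the span of the eigenvectors of $\sum_k\mathbf v_k\mathbf v_k^\top$ with eigenvalue at most $2A$. By (16),
$$\mathrm{rank}\,H\ge d/2,\qquad\sum_kH\mathbf v_k\mathbf v_k^\top H\preceq2AI.\tag{17}$$

### F.3 Accurate estimators are correlated with the noise

Let $\mu$ be the mean of $P_\theta$. Rescale by setting
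$$\hat\theta=\frac{\sqrt{\pi/2}}\sigma\hat\mu,\qquad\theta^*=\frac{\sqrt{\pi/2}}\sigma\mu,\qquad\mathbf e=\hat\theta-\theta^*.$$
Since $\mu_j=2\Phi(\sigma\theta_j)-1$, we have $|\theta_j^*|\le|\theta_j|$ and $|\theta_j^*-\theta_j|\le\sigma^2|\theta_j|^3/6$. An acceptable output satisfies
$$\|\mathbf e\|\le0.07\sqrt d,\qquad|\langle\mathbf e,\mathbf u\rangle|\le0.07\sqrt L\,\|\mathbf u\|.\tag{18}$$
Define
$$w_k=\frac{B_k-f_k}{f_k(1-f_k)},\qquad\mathbf R=\sum_kw_k\mathbf v_k,\qquad\mathbf s=\sum_kw_k\nabla f_k.$$
Given $\theta$, the $w_k$ are independent and centered, and $|w_k|\le1/\omega$.

**Lemma 4.** *If $36A\sigma^2/\omega^2\le10^{-4}$, then without an attack*
$$\mathrm P\left(\|\mathbf e\|\le0.07\sqrt d\ \text{ and }\ \langle\mathbf e,H\mathbf R\rangle<d/5\right)\le0.01+o(1).$$

We fix $\sigma$ to satisfy this condition. This is possible because $A$ does not depend on $\sigma$.

*Proof.* Let $\mathbf a=H\hat\theta\,\mathbf 1(\|\hat\theta\|\le2\sqrt d)$. It is a function of the bits and the server's coins, and $\|\mathbf a\|^2\le4d$. Let
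$$X=\langle\mathbf a,\mathbf R-\mathbf s\rangle+\langle\mathbf a,\mathbf s-\theta\rangle-\langle H\theta^*,\mathbf R\rangle.$$
For the first and third terms, (16) and (17) give
$$\mathbb E\langle\mathbf a,\mathbf R-\mathbf s\rangle^2\le4d\,\mathbb E\|\mathbf R-\mathbf s\|^2\le\frac{4A\sigma^2d^2}{\omega^2},\qquad\mathbb E\langle H\theta^*,\mathbf R\rangle^2\le\frac{2Ad}{\omega^2}.$$

For the second term, fix the bits and the server's coins, so that $\mathbf a$ is fixed. Let $\mathcal L(\theta)$ be the joint density of $\theta$ and these bits. Then
$$\nabla\ln\mathcal L=\mathbf s-\theta,\qquad\nabla^2\ln\mathcal L=-I-\sum_kw_k^2\nabla f_k\nabla f_k^\top+\sum_kw_k\nabla^2f_k.$$
The function $\mathcal L$ and its derivatives have Gaussian decay, so $\int\mathbf a^\top\nabla^2\mathcal L\,\mathbf a\,d\theta=0$. Summing over the bits and averaging over the coins gives
$$\mathbb E\langle\mathbf a,\mathbf s-\theta\rangle^2=\mathbb E\Big[\|\mathbf a\|^2+\sum_kw_k^2\langle\mathbf a,\nabla f_k\rangle^2-\mathbf a^\top\Big(\sum_kw_k\nabla^2f_k\Big)\mathbf a\Big].$$
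Since $\mathbf a=H\mathbf a$, (17) gives
$$\sum_k\langle\mathbf a,\nabla f_k\rangle^2\le\|\mathbf a\|^2\Big(4A+2\sum_k\|\nabla f_k-\mathbf v_k\|^2\Big).$$
Also $\mathbb E\|\sum_kw_k\nabla^2f_k\|^2\le M\sigma^4/\omega^2\le A\sigma^2d/\omega^2$. Therefore
$$\mathbb E\langle\mathbf a,\mathbf s-\theta\rangle^2\le4d\left(1+\frac{4A+2A\sigma^2d}{\omega^2}+\frac{\sigma\sqrt{Ad}}\omega\right).$$
Combining the three terms, $\mathbb EX^2\le(36A\sigma^2/\omega^2+o(1))d^2$. Hence $|X|\le d/10$ except with probability $0.01+o(1)$.

By the law of large numbers and (17), with probability $1-o(1)$,
$$\|\theta\|\le1.1\sqrt d,\qquad\|H\theta\|^2\ge0.45d,\qquad\sum_j\theta_j^6\le16d.$$
The last bound implies $\|\theta^*-\theta\|\le0.03\sqrt d$.

Suppose that all these events hold and that $\|\mathbf e\|\le0.07\sqrt d$. Then $\|\hat\theta-\theta\|\le0.1\sqrt d$, so $\mathbf a=H\hat\theta$. It follows that
$$\langle\mathbf e,H\mathbf R\rangle=\langle\hat\theta,H\theta\rangle+X\ge0.45d-0.11d-0.1d\ge d/5.\qquad∎$$

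### F.4 The attack

We construct the query and the attack together.

**The query.** Let $\xi_1,\dots,\xi_M$ be standard Gaussian variables, independent of each other and of everything above. Put $\kappa=\omega/\sqrt{8A}$ and
$$\mathbf u=\kappa\sum_k\frac{\xi_k}{f_k(1-f_k)}H\mathbf v_k+\boldsymbol\zeta.$$
Since $f_k(1-f_k)\ge\omega/2$, (17) shows that, given $\theta$, the first term has covariance $\Sigma_\theta\preceq I$. Given $\theta$, let $\boldsymbol\zeta\sim\mathcal N(0,I-\Sigma_\theta)$ be independent of all other variables.

Then $\mathbf u\sim\mathcal N(0,I_d)$, and it is independent of $\theta$, $r$ and the honest messages. So $(\theta,\mathbf u)$ specifies a random instance, and the messages form an honest execution on it.

**The flips.** Choose $\tau>0$ such that
$$\tfrac25\kappa\varphi(\tau)d=\big(1+10/\sqrt\omega\big)\sqrt{Ld}.\tag{19}$$
This says that $\varphi(\tau)$ is a constant multiple of $\sqrt{L/d}$. For small $c$, such a $\tau$ exists and satisfies $\tau^2\ge\frac12\ln(en/L)$.

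Define new bits, independently for each $k$:

- If $B_k=0$ and $\xi_k>\tau$, set $B_k'=1$ with probability $f_k$.
- If $B_k=1$ and $\xi_k<-\tau$, set $B_k'=0$ with probability $1-f_k$.
- In all other cases, set $B_k'=B_k$.

The attacker knows $\theta$, $\mathbf u$, $r$ and the honest messages. It samples the lists, $B$ and $B'$ from their conditional law given these values. It then sends the messages selected by $B'$.

The expected number of changed messages is at most
$$M(1-\Phi(\tau))\le\frac{Ad}{\sigma^2}\cdot\frac{\varphi(\tau)}\tau=O\left(\sqrt{\frac{nL}{\ln(en/L)}}\right).$$
For large $C$, this number exceeds $q$ with probability at most $0.01$. In that case the attacker does nothing. We analyze the attack without this restriction, and add $0.01$ at the end.

**The effect.** Given $\theta$, each of the two kinds of flip has probability $f_k(1-f_k)(1-\Phi(\tau))$. Hence $(\theta,B')$ has the same law as $(\theta,B)$. Let $\mathbf e'$ and $\mathbf R'$ be the values of $\mathbf e$ and $\mathbf R$ computed from $B'$. Lemma 4 applies to them.

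Moreover,
$$\mathbb E[\xi_kB_k'\mid\theta]=\mathbb E[\xi_k(B_k'-B_k)\mid\theta]=2f_k(1-f_k)\varphi(\tau).$$
Together with $\mathbb E\xi_k=0$ and $\mathbb E\xi_k^2=1$, this gives
$$\mathbb E[\xi_k\mid\theta,B_k']=2\varphi(\tau)(B_k'-f_k),\qquad\mathbb E[\xi_k^2\mid\theta,B_k']\le1/\omega.$$
Given $\theta$ and $B'$, the variables $\xi_1,\dots,\xi_M,\boldsymbol\zeta$ remain independent. Therefore
$$\mathbb E[\mathbf u\mid\theta,B']=2\kappa\varphi(\tau)H\mathbf R',\qquad\mathrm{Cov}(\mathbf u\mid\theta,B')\preceq I/\omega.\tag{20}$$

Now condition on $\theta$, $B'$ and the server's coins, which together determine $\mathbf e'$. The coins are fresh, so (20) still holds. Suppose $\|\mathbf e'\|\le0.07\sqrt d$ and $\langle\mathbf e',H\mathbf R'\rangle\ge d/5$.

By (19) and (20), $\langle\mathbf e',\mathbf u\rangle$ has mean at least $(1+10/\sqrt\omega)\sqrt{Ld}$ and variance at most $d/\omega$. By Chebyshev's inequality, it exceeds $\sqrt{Ld}$ with probability at least $0.99$. This violates the second condition in (18), unless $\|\mathbf u\|>2\sqrt d$, which has probability $o(1)$.

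We add the exceptional probabilities from Lemma 4, from Chebyshev's inequality and from the corruption budget. On the random instance, the output is acceptable with probability at most $0.03+o(1)$. For large $n$, some fixed instance therefore has failure probability at least $0.9$. ∎
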